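\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\ex{\mathbb{E}}
\def\pr{\mathbb{P}}

\begin{document}
\parindent 0pt
\parskip 6pt

\title{Dickey--Fuller tests and aggregation of AR(1) processes:\\ A square-root lag threshold for stationary aggregates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A stationary long-memory aggregate of AR(1) processes has a unit root in its infinite autoregressive representation. We ask when the augmented Dickey--Fuller test rejects a unit root in such a series. The individual coefficients may have any law on $[0,1]$, the common shocks are i.i.d.\ with four moments, and the regression has an intercept and possibly a trend. Let $\bar u_k$ be the average of the aggregate impulse responses up to horizon $k$. With $n$ observations and $P=O(n^{\alpha})$ lags, $\alpha<2/3$, the test is consistent if and only if $\bar u_n/\bar u_P\to0$. It follows that any rule which selects $O(\sqrt n)$ lags, even from the data, is consistent against every stationary aggregate. This order is sharp: for any other deterministic lag sequence in the above range, there is a stationary long-memory aggregate for which the statistic converges to its null distribution along a subsequence.

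\medskip
\noindent JEL Classification Code: C12, C22.
\end{abstract}

\section{Introduction}

Since Granger (1980), averaging heterogeneous AR(1) processes has been a standard explanation of long memory. Zaffaroni (2004) relates the memory of the average to the distribution of the individual coefficients near one, and Lewbel (1994) studies its infinite autoregressive form. Candelpergher, Miniconi and Pelgrin (2015) prove that the coefficients of this autoregression add up to one exactly when the aggregate has long memory. A stationary aggregate can thus have a unit root. They also warn that any estimated autoregression is only a finite approximation.

This raises a practical question. The augmented Dickey--Fuller (ADF) test fits a long autoregression and checks whether its coefficients add up to one. For a long-memory aggregate, this restriction holds at infinite order although the series is stationary. How many lags can be used before the test stops recognizing that the aggregate is not integrated?

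The null distribution of Dickey and Fuller (1979) was extended to $o(n^{1/3})$ lags by Said and Dickey (1984) and to $o(n^{1/2})$ lags by Chang and Park (2002). Paparoditis and Politis (2018) explain why power falls with the number of lags under stationary alternatives with a continuous positive spectral density, which excludes long memory. Fractional alternatives are studied by Sowell (1990) and Hassler and Wolters (1994). The closest result we know is that of Kr\"amer (1998), who shows that the ADF test is consistent against such alternatives if the lag order does not grow too fast. That condition is only sufficient, and a general aggregate has no memory parameter.

We give a necessary and sufficient condition. It holds for every law of the coefficient on $[0,1]$, for i.i.d.\ shocks with four moments, and for $P=O(n^\alpha)$ lags with $\alpha<2/3$. The test with an intercept is consistent exactly when the average impulse response over $n$ periods is negligible relative to the average over $P$ periods (Theorem \ref{main}). Over the class of all stationary aggregates, the critical number of lags is then of order $\sqrt n$, and this order itself is still safe (Theorem \ref{threshold}). The proof rests on estimates for finite predictors whose constants do not depend on the law of the coefficient.

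Section 2 sets out the model and the test, Section 3 states the results, and Section 4 applies them to particular distributions. Section 5 concludes, and the Appendix contains the proofs.

\section{Testing an aggregate of AR(1) processes}

\subsection{Individual and aggregate dynamics}

Unit $i$ follows $x_{i,t}=\varphi_ix_{i,t-1}+\epsilon_t+\eta_{i,t}$, $t\in\mathbb Z$, and we take the stationary solution when $\varphi_i<1$. The $\eta_{i,t}$ are mutually uncorrelated white noises with a common variance. The three families $(\varphi_i)$, $(\epsilon_t)$ and $(\eta_{i,t})$ are independent.

\textbf{Assumption 1:} The $\varphi_i$ are independent with a common law $\mu$ on $[0,1]$.

\textbf{Assumption 2:} The $\epsilon_t$ are i.i.d.\ with a fixed law, $\ex\epsilon_t=0$, $\ex\epsilon_t^2=1$ and $\ex\epsilon_t^4<\infty$.

The unit variance is only a normalization. Put
\[
u_k=\int x^k\,d\mu(x),\qquad \bar u_k=\frac{u_0+\dots+u_k}{k+1},\qquad
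B(z)=(1-z)\sum_{k\ge0}u_kz^k=\sum_{k\ge0}b_kz^k .
\]
Both $u_k$ and $\bar u_k$ are nonincreasing, and $\bar u_k\ge1/(k+1)$. We have $b_0=1$ and $b_k=-\int x^{k-1}(1-x)\,d\mu(x)$ for $k\ge1$, so that $\sum|b_k|\le2$.

Let $L$ be the lag operator and $\Delta=1-L$. The squared coefficients of $(1-z)/(1-xz)$ add up to at most $2$ for $x\in[0,1]$. Hence $N^{-1}\sum_{i\le N}\Delta x_{i,t}$ converges, with mean square error $O(1/N)$, to
\[
Y_t=B(L)\epsilon_t .
\]
By the \emph{aggregate} we mean a process $X_t$ with $\Delta X_t=Y_t$. Its initial level will not matter.

We call the aggregate \emph{stationary} if $\sum u_k^2<\infty$, in which case one can take $X_t=\sum u_k\epsilon_{t-k}$. It has \emph{long memory} if in addition $\sum u_k=\infty$. Its autoregressive coefficients are defined by $1-\sum_{k\ge1}a_kz^k=1/\sum_{k\ge0}u_kz^k$. The theorem of Candelpergher et al.\ (2015) states that $\sum a_k=1$ if and only if $\sum u_k=\infty$.

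\subsection{The test}

The ADF regression with $p$ lags is
\begin{equation}\label{adf}
Y_t=\text{deterministic terms}+\kappa X_{t-1}+\sum_{j=1}^p\pi_jY_{t-j}+\text{error},\qquad t=1,\dots,n,
\end{equation}
with the necessary presample values observed. The deterministic terms are either an intercept, or an intercept and a linear trend. Let $\tau_{n,p}$ be the least squares $t$-ratio of $\kappa$. We set it to $\pm\infty$ if a nonzero estimate has zero standard error, and to $0$ whenever it is otherwise undefined. The test rejects when $\tau_{n,p}$ is below a fixed critical value.

For $x\in C[0,1]$, let $\tilde x$ be the residual of its $L^2$ projection on the deterministic terms, and define
\[
F_\sigma(x)=\frac{\tilde x(1)^2-\tilde x(0)^2-\sigma^2}{2\sigma\big(\int_0^1\tilde x^2\big)^{1/2}} .
\]
The Dickey--Fuller law is that of $F_1(W)$, where $W$ is a standard Brownian motion. We write $P=P_n$ for the largest lag order considered.

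\textbf{Assumption 3:} $P_n$ is nonrandom and $P_n=O(n^\alpha)$ for some $\alpha<2/3$.

\section{Lag length and the unit root of the aggregate}

\subsection{The finite predictors of the increments}

Let $e^{(p)}_t=\Psi_p(L)Y_t$ be the error of the best linear prediction of $Y_t$ from $Y_{t-1},\dots,Y_{t-p}$, and let $\sigma_p^2$ be its variance. The polynomial $\Psi_p$ has degree at most $p$, and $\Psi_p(0)=1$.

\begin{proposition}\label{pred}
For every law $\mu$ on $[0,1]$ and every $p\ge0$:
\begin{itemize}
\item[(a)] $\Psi_p$ has nonnegative coefficients, and $1\le\sigma_p^2\le1+1/(p+1)$;
\item[(b)] $\Psi_p(1)u_p\le1$ and $1/9\le\Psi_p(1)\bar u_p\le2$;
\item[(c)] $|\Psi_pB|(e^{i\lambda})\le11$ for all $\lambda$, and $|\Psi_pB|(e^{i\lambda})\ge1/\sqrt3$ for $\pi/(p+2)\le|\lambda|\le\pi$.
\end{itemize}
\end{proposition}

The proof is in Appendix A.

Regression (\ref{adf}) in effect filters the series by $\Psi_p$. At frequencies of order $1/n$, this filter has a gain of order $1/\bar u_p$, while $B$ has a gain of order $\bar u_n$. This suggests studying the ratio
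\[
\vartheta_n=\bar u_n/\bar u_{P_n},
\]
which lies in $(0,1]$ as soon as $n\ge P_n$.

\subsection{A criterion for consistency}

\begin{theorem}\label{main}
Let Assumptions 1--3 hold. The law $\mu$ may depend on $n$, and $n$ may be restricted to a subsequence.
\begin{itemize}
\item[(i)] If $\vartheta_n\to0$, then $\max_{0\le p\le P_n}\tau_{n,p}\to-\infty$ in probability. More precisely, for every $\varepsilon>0$ there is $c>0$ such that
\[
\liminf_n\ \pr\Big(\max_{0\le p\le P_n}\tau_{n,p}\le-c\,\vartheta_n^{-1/2}\Big)\ge1-\varepsilon .
\]
\item[(ii)] If $\liminf\vartheta_n>0$, then $\tau_{n,P_n}$ is bounded in probability, and $\liminf\pr(\tau_{n,P_n}>c)>0$ for every real $c$.
\item[(iii)] If $\vartheta_n\to1$ and $P_n\to\infty$, then $\tau_{n,P_n}$ converges in distribution to the Dickey--Fuller law.
\end{itemize}
\end{theorem}

The proof is in Appendix B. Applying (ii) along subsequences gives the criterion.

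\begin{corollary}\label{crit}
Under Assumptions 1--3, and for any fixed critical value, the ADF test with $P_n$ lags rejects with probability tending to one if and only if $\bar u_n/\bar u_{P_n}\to0$.
\end{corollary}

\subsection{Implications for stationary aggregates}

\begin{theorem}\label{threshold}
Let Assumptions 1 and 2 hold, with $\mu$ independent of $n$.
\begin{itemize}
\item[(i)] If $P_n=O(\sqrt n)$, then $\max_{p\le P_n}\tau_{n,p}\to-\infty$ in probability for every stationary aggregate.
\item[(ii)] If Assumption 3 holds and $P_n/\sqrt n$ is unbounded, there is a stationary long-memory aggregate for which $\tau_{n,P_n}$ converges to the Dickey--Fuller law along a subsequence.
\end{itemize}
Consequently, for an arbitrary nonrandom sequence $P_n$, the conclusion of (i) holds if and only if $P_n=O(\sqrt n)$.
\end{theorem}

The proof is in Appendix C.

We make three remarks. First, because of the maximum over $p$, part (i) covers information criteria, sequential testing and any other data-driven choice among $O(\sqrt n)$ lags. All of them reject a unit root in every stationary aggregate, including those with $\sum a_k=1$.

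Second, part (ii) concerns one fixed process. Along the subsequence, the power of the test against it tends to the nominal size.

Third, this process is a superposition of components that resemble, each at its own time scale, the nearly integrated, nearly white noise of Nabeya and Perron (1994). See also Pantula (1991) and, for recent work on that model, Wardak and Karmakar (2026). That stationary and integrated processes can imitate one another is familiar (Faust, 1996). Theorem \ref{threshold} identifies the number of lags at which a stationary aggregate can do so in regression (\ref{adf}).

\section{Examples}

Assumptions 1--3 are maintained throughout this section.

\paragraph{Beta distribution}
If $\mu$ has a density proportional to $x^{q_1-1}(1-x)^{q_2-1}$, with $q_1,q_2>0$, then $u_k\asymp k^{-q_2}$. Thus $\bar u_k$ is of order $k^{-q_2}$, $k^{-1}\log k$ or $k^{-1}$, according as $q_2<1$, $q_2=1$ or $q_2>1$. In all cases $\vartheta_n\to0$, so the test is consistent on the whole range of Assumption 3. This includes the nonstationary aggregates $q_2\le1/2$. The choice $q_1=d$, $q_2=1-d$ gives $B(z)=(1-z)^{1-d}$, so the conclusion applies to fractionally integrated noise of every order $0<d<1$.

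\paragraph{Uniform and polynomial densities}
For any bounded density, $u_k=O(1/k)$. Hence $\vartheta_n=O((P_n+1)n^{-1}\log n)$, and the test is consistent. It makes no difference whether the density vanishes at one, although for polynomial densities this is what decides whether $\sum a_k=1$.

\paragraph{Logarithmic concentration at one}
Let $\mu([1-y,1])=1/\log(e/y)$ for $0<y\le1$. Almost surely no unit has a unit root, but the aggregate is not stationary. The bounds
\[
(1-1/k)^k\mu([1-1/k,1])\le u_k\le\mu([1-k^{-1/2},1])+e^{-\sqrt k}
\]
give $\bar u_k\asymp1/\log(k+2)$. The test is therefore consistent if and only if $\log(P_n+2)=o(\log n)$. In particular, it is inconsistent under Schwert's (1989) rule $P_n\asymp n^{1/4}$.

\paragraph{An atom at one}
If $\mu(\{1\})>0$, then $\bar u_k\to\mu(\{1\})$, so $\vartheta_n\to1$ whenever $P_n\to\infty$. The aggregate is integrated, and Theorem \ref{main}(iii) gives the usual null distribution.

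\section{Conclusion}

Under Assumptions 1--3, the consistency of the ADF test against an aggregate is decided by the ratio $\bar u_n/\bar u_{P_n}$. Stationarity forces this ratio to zero with $O(\sqrt n)$ lags, and with no larger order. Our estimates of the sampling error need $\alpha<2/3$, and we have not determined whether Corollary \ref{crit} holds beyond that range. The proofs also rely on the individual coefficients being nonnegative.

\section*{Appendix: Proofs}

Constants $C$ depend only on $\ex\epsilon_0^4$. A \emph{linear process} is a square-summable filter $\phi(L)\epsilon_t$, and we call $|\phi(e^{i\lambda})|^2$ its spectral density.

\subsection*{Appendix A}

We use two known tools. Call $H$ a \emph{Pick function} if it is analytic on $\mathbb C\setminus[1,\infty)$, real on $(-\infty,1)$, and has nonnegative imaginary part on the upper half-plane. By Liu and Pego (2016, Theorem 1), the Pick functions with $H(0)=0$ are exactly the functions $z\int(1-xz)^{-1}d\nu(x)$, where $\nu$ is a finite positive measure on $[0,1]$.

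The second tool is the Schur algorithm (Simon, 2005). Let $\gamma$ be the autocovariance of $Y$, and define
\[
\frac{1+zf_0(z)}{1-zf_0(z)}=1+2\sum_{k\ge1}\frac{\gamma(k)}{\gamma(0)}z^k,\qquad
zf_{p+1}=\frac{f_p-f_p(0)}{1-f_p(0)f_p}.
\]
By Geronimus' theorem, $f_p(0)$ is the partial autocorrelation of $Y$ at lag $p+1$. With $\beta_{p+1}=-f_p(0)$, the Durbin--Levinson recursion reads
\begin{equation}\label{lev}
\Psi_{p+1}(z)=\Psi_p(z)+\beta_{p+1}z^{p+1}\Psi_p(1/z),\qquad\sigma_{p+1}^2=(1-\beta_{p+1}^2)\sigma_p^2 .
\end{equation}
The formula of Khrushchev (2001) states that, almost everywhere on the unit circle,
\begin{equation}\label{khr}
\frac{|\Psi_pB|^2}{\sigma_p^2}=\frac{1-|f_p|^2}{|1-\omega_pf_p|^2},\qquad\text{where }\ \omega_p(z)=\frac{z^{p+1}\Psi_p(1/z)}{\Psi_p(z)},\quad|\omega_p|=1 .
\end{equation}
The next lemma needs no regularity of $\mu$. For asymptotics of partial autocorrelations under regular variation, see Inoue (2008).

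\begin{lemma}\label{schur}
For each $p\ge0$, $-f_p(z)=\int(1-xz)^{-1}d\nu_p(x)$ for a positive measure $\nu_p$ on $[0,1]$ of mass $\beta_{p+1}\le1/(p+2)$.
\end{lemma}

Proof: Write $h_p=-f_p$. We prove by induction both the statement and the bound $h_p(1-)\le1$.

For $k\ge1$,
\[
\gamma(k)=\sum_jb_jb_{j+k}=-\int x^{k-1}(1-x)B(x)\,d\mu(x),
\]
and $B\ge0$ on $[0,1]$. Hence $g(z)=-\sum_{k\ge1}\gamma(k)z^k/\gamma(0)$ is a Pick function with nonnegative coefficients. Since $\sum_{k\in\mathbb Z}\gamma(k)=B(1)^2\ge0$, we have $g(1)\le1/2$. Therefore $zh_0=g/(1-g)$ is a Pick function, $h_0(1-)\le1$, and $h_0(0)=g'(0)\le1/2$.

Assume the claim for $p$ and let $\beta=\beta_{p+1}$. Then $h_p$ is a Pick function with values in $[0,1]$ on $(-\infty,1)$. So $zh_{p+1}=(h_p-\beta)/(1-\beta h_p)$ is a Pick function which vanishes at $0$ and has values in $[-\beta,1]$ on $(-\infty,1)$. This yields $\nu_{p+1}$. Letting $z\to1$ and $z\to-\infty$ gives
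\[
\int\frac{d\nu_{p+1}(x)}{1-x}\le1,\qquad\int\frac{d\nu_{p+1}(x)}{x}\le\beta .
\]
If $\nu_{p+1}=0$ we are done. Otherwise let $\bar x$ be its barycenter. Jensen's inequality gives $\beta_{p+2}\le1-\bar x$ and $\beta_{p+2}\le\beta\bar x$. Thus $\beta_{p+2}\le\beta/(1+\beta)\le1/(p+3)$. $\square$

\textbf{Proof of Proposition \ref{pred}}

The function $B(z)=\int(1-z)(1-xz)^{-1}d\mu(x)$ has positive real part in the disc, so it is outer. As $B(0)=1$, it follows that $\sigma_p^2\downarrow1$. By (\ref{lev}) and Lemma \ref{schur},
\[
\sigma_p^2\le\prod_{k>p}\big(1-(k+1)^{-2}\big)^{-1}=\frac{p+2}{p+1},
\]
and each coefficient of $\Psi_p$ is nonnegative and nondecreasing in $p$. This proves (a).

In the Hardy space $H^2$ we have
\begin{equation}\label{h2}
\|\Psi_pB-1\|^2=\sigma_p^2-1\le1/(p+1).
\end{equation}
So the coefficients of $\Psi_p$ increase to those of $1/B$, which we call $r_k$. They satisfy $\sum_{k\le m}r_ku_{m-k}=1$ for every $m$. Taking $m=p$ gives $\Psi_p(1)u_p\le1$. Summing over $m\le2p$ gives $(p+1)\bar u_p\Psi_p(1)\le2p+1$. These are the upper bounds in (b).

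Next, for every $m\ge0$,
\begin{equation}\label{split}
B(z)=(1-z)\sum_{k\le m}u_kz^k+u_{m+1}z^{m+1}+\sum_{k>m+1}b_kz^k .
\end{equation}
Since $\sum_{k>m+1}|b_k|\le u_{m+1}\le\bar u_m$, this implies
\begin{equation}\label{gain}
|B(e^{i\lambda})|\le\big((m+1)|\lambda|+2\big)\bar u_m .
\end{equation}
For $|\lambda|\le\pi/(p+2)$ we obtain $|\Psi_pB|\le2(\pi+2)<11$.

For $\pi/(p+2)\le|\lambda|\le\pi$ and $x\in[0,1]$, we have $|1-xe^{i\lambda}|\ge2/(p+2)$. Lemma \ref{schur} then gives $|f_p|\le1/2$. By (\ref{khr}) and continuity, $1/3\le|\Psi_pB|^2\le6$ on this set, which completes (c). Finally, at $\lambda=\pi/(p+2)$, (c) and (\ref{gain}) give $\Psi_p(1)\bar u_p\ge1/(\sqrt3(\pi+2))>1/9$. $\square$

\subsection*{Appendix B}

As in the null theory of Said and Dickey (1984), we reduce the statistic to a Dickey--Fuller statistic without lags. Here the reduction must hold uniformly in $\mu$ and $p$. Lemmas \ref{mom} and \ref{gram} control the sample moments, Lemma \ref{sums} bounds the filtered level, and Lemma \ref{red} carries out the reduction. Assumptions 1--3 are in force, and $\ell=\log(P+2)$.

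Let $M$ be the projection of $\mathbb R^n$ off the deterministic terms, and put $\langle x,y\rangle=x'My$. A process is identified with its vector of values at $t=1,\dots,n$. For $j\ge0$ define
\[
\phi_j(z)=z^{j+1}\Psi_j(1/z)/\sigma_j,\qquad d_j=\beta_{j+1}\sigma_j,\qquad A_{j,t}=\phi_j(L)Y_t .
\]
The variables $A_{0,t},\dots,A_{p-1,t}$ are the normalized backward prediction errors. They form an orthonormal basis of the span of $Y_{t-1},\dots,Y_{t-p}$. Put also $\phi_{-1}=1$, $d_{-1}=1$ and $A_{-1}=Y$. By (\ref{lev}) and Lemma \ref{schur},
\begin{equation}\label{hull}
\Psi_p=\sum_{i=-1}^{p-1}d_i\phi_i,\qquad e^{(p)}=\sum_{i=-1}^{p-1}d_iA_i,\qquad d_i\ge0,\qquad\sum_{i=-1}^{P-1}d_i\le C\ell .
\end{equation}
Each $\phi_i$ has nonnegative coefficients and satisfies $|\phi_iB|\le11$ on the circle. The numbers $\phi_j(1)$, $j\ge0$, are nondecreasing, and $\phi_i(1)\le\Psi_p(1)$ for $i<p$.

\begin{lemma}\label{mom}
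Let $V$ and $Z$ be linear processes, and suppose the spectral density of $Z$ is at most $K$. For $\Pi=I$ or $\Pi=M$,
\[
\ex\big(Z'\Pi V-n\ex Z_0V_0\big)^2\le CKn\,\ex V_0^2 .
\]
\end{lemma}

Proof: Write $Z=\mathsf Z\epsilon$ and $V=\mathsf V\epsilon$, where the matrices have $n$ rows. Their operator and Hilbert--Schmidt norms satisfy $\|\mathsf Z\|^2\le K$ and $\|\mathsf V\|_{HS}^2=n\ex V_0^2$. The quadratic form $Z'\Pi V$ has variance at most $C\|\mathsf Z'\Pi\mathsf V\|_{HS}^2\le CKn\ex V_0^2$. Its mean differs from $n\ex Z_0V_0$ by $\mathrm{tr}(\mathsf Z'(I-\Pi)\mathsf V)$. Since $I-\Pi$ has rank at most two, this trace has modulus at most $\sqrt{2K}\,\|\mathsf V\|_{HS}$. $\square$

\begin{lemma}\label{gram}
The matrix $G=(n^{-1}\langle A_j,A_k\rangle)_{0\le j,k<P}$ satisfies $\|G-I\|\to0$ in probability.
\end{lemma}

Proof: We first treat lags of the noise itself. Let $m=o(n^{2/3})$, let $\mathsf E$ be the $n\times m$ matrix $(\epsilon_{t-k})$, and let $\hat\gamma_h=n^{-1}\sum_{t=1}^n\epsilon_t\epsilon_{t-h}$. Each entry of $\mathsf E'\mathsf E/n$ differs from that of the Toeplitz matrix $(\hat\gamma_{|k-l|})$ by boundary terms of mean square at most $Cm/n^2$. The expected squared Hilbert--Schmidt distance between the two matrices is thus at most $Cm^3/n^2$.

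The Toeplitz matrix is within $|\hat\gamma_0-1|+2\sup|q|$ of $I$ in operator norm, where
\[
q(\lambda)=\sum_{h=1}^m\hat\gamma_he^{ih\lambda}=\frac1n\sum_{t=1}^n\epsilon_t\sum_{h=1}^m\epsilon_{t-h}e^{ih\lambda}.
\]
This is a martingale sum, so Burkholder's inequality gives $\ex|q(\lambda)|^4\le Cm^2/n^2$. The Cauchy--Schwarz inequality for the coefficients of $q^2$ gives $\sup|q|^4\le(m/\pi)\int_{-\pi}^\pi|q|^4$. Hence $\ex\sup|q|^4\le Cm^3/n^2$, and $\|\mathsf E'\mathsf E/n-I\|\to0$ in probability.

Now assume $P\ge1$ and write $A_{j,t}=\sum_{k\ge1}c_{kj}\epsilon_{t-k}$. For $l>P$,
\[
|b_l|\le u_P\max_{0\le x\le1}x^{l-1-P}(1-x)\le\frac{u_P}{l-P}.
\]
As $\phi_j(1)u_P\le1$ for $j<P$, it follows that $|c_{kj}|\le1/(k-2P)$ for $k>2P$. Fix an integer $K$ and take $m=(K+2)P$. Then $\sum_{j<P}\sum_{k>m}c_{kj}^2\le1/K$.

Let $\mathsf c=(c_{kj})_{k\le m,\,j<P}$. The matrix $A=(A_0,\dots,A_{P-1})$ can be written as $\mathsf E\mathsf c+\mathsf R$, where $\ex\|\mathsf R\|_{HS}^2\le n/K$ and, by orthonormality, $\|\mathsf c'\mathsf c-I\|\le1/K$. Letting $n\to\infty$ and then $K\to\infty$ shows that $\|A'A/n-I\|\to0$ in probability. Finally, $\ex\,\mathrm{tr}(A'(I-M)A)\le CP=o(n)$, because each $A_j$ has spectral density at most $121$. $\square$

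Let $S^{(p)}_t=\sum_{s=1}^te^{(p)}_s$, $T_{i,t}=\sum_{s=1}^tA_{i,s}$ and $S_t^*=\max_{p\le P}|S_t^{(p)}|$. For a sequence $V_0,\dots,V_n$ write
\[
V_-=(V_0,\dots,V_{n-1})',\qquad[V]=|V_0|+|V_n|+\Big(\frac1n\sum_{t=0}^nV_t^2\Big)^{1/2}.
\]

\begin{lemma}\label{sums}
$\ex[S^*]^2\le Cn\vartheta_n$.
\end{lemma}

Proof: Let $\eta=\phi_i(1)\bar u_n$ and $t\le n$. By (\ref{gain}) with $m=n$, and since $|\phi_iB|\le11$,
\[
\ex T_{i,t}^2=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin^2(t\lambda/2)}{\sin^2(\lambda/2)}|\phi_iB|^2d\lambda\le C\int_{\mathbb R}\min(n^2\eta^2,\lambda^{-2})\,d\lambda\le Cn\eta .
\]
Since $\Psi_{i+1}(1)=(1+\beta_{i+1})\Psi_i(1)$, we have, for $i\ge0$,
\[
d_i\phi_i(1)^{1/2}\le4\big(\Psi_{i+1}(1)^{1/2}-\Psi_i(1)^{1/2}\big).
\]
By (\ref{hull}), $S^*_t\le\sum_{i<P}d_i|T_{i,t}|$. Minkowski's inequality and telescoping give $\ex(S_t^*)^2\le Cn\bar u_n\Psi_P(1)$. Proposition \ref{pred}(b) concludes the proof. $\square$

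\textbf{Reduction to a regression without lags}

We drop the superscript $(p)$ when it is clear. The vectors $e-Y$ and $S_--\Psi_p(1)X_-$ lie in the span of the intercept and the $p$ lagged increments. We may therefore replace $Y$ by $e$ and $X_-$ by $S_-$ in (\ref{adf}) without changing the $t$-ratio.

Let $G_p$ be the leading $p\times p$ block of $G$, and put
\[
\xi_p=(\langle A_j,e\rangle)_{0\le j<p},\qquad\zeta_p=(\langle A_j,S_-\rangle)_{0\le j<p}.
\]
By Lemma \ref{gram}, we may work on the event that $\|G_p^{-1}\|\le2$ for all $p\le P$. Partialling out the lags gives
\begin{equation}\label{ratio}
\tau_{n,p}=\frac{\mathcal N_p}{s_p\mathcal D_p^{1/2}},\qquad s_p^2=\frac{\mathcal Q_p-\mathcal N_p^2/\mathcal D_p}{n-p-k_0},
\end{equation}
whenever $\mathcal D_p>0$. Here $k_0$ is $2$ or $3$, and
\begin{align*}
\mathcal N_p&=\langle e,S_-\rangle-n^{-1}\xi_p'G_p^{-1}\zeta_p,\\
\mathcal D_p&=\langle S_-,S_-\rangle-n^{-1}\zeta_p'G_p^{-1}\zeta_p,\\
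\mathcal Q_p&=\langle e,e\rangle-n^{-1}\xi_p'G_p^{-1}\xi_p .
\end{align*}

We also need summation by parts. Let $V$ and $T$ be sequences with $T_0=0$. The fitted line $(I-M)T_-$ has values at most $C[T]$ and slope at most $C[T]/n$ in modulus, so $|(\Delta V)'(I-M)T_-|\le C[V][T]$. Moreover,
\[
(\Delta V)'T_-=V_nT_n-V'\Delta T,\qquad2(\Delta T)'T_-=T_n^2-(\Delta T)'\Delta T .
\]
Therefore
\begin{equation}\label{parts}
|\langle\Delta V,T_-\rangle+V'\Delta T|\le C[V][T],\qquad|\langle e,S_-\rangle+\tfrac12e'e|\le C[S]^2 .
\end{equation}

\begin{lemma}\label{red}
Uniformly over $0\le p\le P$,
\[
\mathcal N_p=\langle e,S_-\rangle+o_\pr(n),\qquad\mathcal D_p=\langle S_-,S_-\rangle+o_\pr(n^2),
\]
and both $e'e$ and $\mathcal Q_p$ equal $n\sigma_p^2+o_\pr(n)$.
\end{lemma}

Proof: \emph{Step 1: the prediction errors.} Put $H_{ji}=\langle A_j,A_i\rangle-n\ex A_{j,0}A_{i,0}$. Lemma \ref{mom} gives $\ex H_{ji}^2\le Cn$. By (\ref{hull}),
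\[
\max_p|\langle e,e\rangle-n\sigma_p^2|\le\sum_{i,j<P}d_id_j|H_{ji}|=O_\pr(\ell^2\sqrt n),
\]
and the same argument applies to $e'e$. For $0\le j<p$, the variables $e_t$ and $A_{j,t}$ are uncorrelated, so $\xi_{p,j}=\sum_{i<p}d_iH_{ji}$. Hence
\begin{equation}\label{xi}
\max_p\|\xi_p\|=O_\pr(\ell\sqrt{nP}).
\end{equation}

\emph{Step 2: $\zeta_p$ is nearly proportional to a nonrandom vector.} Let
\[
w_p=\big(\phi_j(1)/\Psi_p(1)\big)_{0\le j<p},\qquad\Lambda_p=\langle e,S_-\rangle+n\sigma_p^2 .
\]
By (\ref{parts}), Lemma \ref{sums} and Step 1, $\max_p|\Lambda_p|=O_\pr(n)$. We claim that
\begin{equation}\label{zeta}
\max_p\|\zeta_p-\Lambda_pw_p\|=O_\pr(\ell^2P\sqrt n).
\end{equation}
For linear processes $V$ and $Z$, with $T_t=\sum_{s=1}^tZ_s$, define the bilinear form
\[
\mathcal R(V,Z)=\langle\Delta V,T_-\rangle+n\ex V_0Z_0 .
\]
The $L^4$ norm of a linear form in the $\epsilon_t$ is at most $C$ times its $L^2$ norm, and $\ex T_{k,t}^2\le Cn$. So (\ref{parts}) and Lemma \ref{mom} give
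\begin{equation}\label{rem}
\ex\,\mathcal R(V,A_k)^2\le Cn\,\ex V_0^2 .
\end{equation}

Fix $0\le j<p$. The polynomial $\phi_j-w_{p,j}\Psi_p$ vanishes at one. It thus equals $(1-z)\chi(z)$, where $\deg\chi<p$ and $\chi(0)=-w_{p,j}$. Let $V=\chi(L)Y$. Then $A_j=w_{p,j}e+\Delta V$. Also $\ex V_0e_0=-w_{p,j}\sigma_p^2$, since $e_0$ is orthogonal to $Y_{-1},\dots,Y_{-p}$. It follows that
\[
\zeta_{p,j}-\Lambda_pw_{p,j}=\mathcal R(V,e).
\]
To bound this uniformly in $p$, define $V^{ji}=\chi_{ji}(L)Y$ for $-1\le i<P$ by
\[
(1-z)\chi_{ji}(z)=\frac{\phi_i(1)\phi_j(z)-\phi_j(1)\phi_i(z)}{\max(\phi_i(1),\phi_j(1))}.
\]
On the circle, $|\chi_{ji}B|\le22/|1-z|$. Moreover, $\chi_{ji}$ has at most $P$ coefficients, each of modulus at most $\Psi_P(1)$. By (\ref{gain}) and Proposition \ref{pred}(b), $|\chi_{ji}B|\le11P$ for $|\lambda|\le\pi/(P+2)$. These two bounds give $\ex(V_0^{ji})^2\le CP$.

By (\ref{hull}), $V$ is a combination of the $V^{ji}$, $i<p$, with coefficients in $[0,d_i]$. Consequently
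\[
|\mathcal R(V,e)|\le\sum_{i,k<P}d_id_k|\mathcal R(V^{ji},A_k)| .
\]
The right side does not depend on $p$, and by (\ref{rem}) its mean square is at most $C\ell^4nP$. Summing over $j$ proves (\ref{zeta}).

\emph{Step 3: the direction $w_p$.} For an interval $J\subset\{0,\dots,P-1\}$, the process $\sum_{j\in J}A_j$ has variance $|J|$. Lemma \ref{mom} gives $\ex(\sum_{j\in J}H_{ji})^2\le Cn|J|$. Let $H_i^*=\max_J|\sum_{j\in J}H_{ji}|$. We use the Rademacher--Menshov argument. Every interval is a disjoint union of at most $C\ell$ dyadic intervals, so
\[
\ex(H_i^*)^2\le C\ell\sum_{J\text{ dyadic}}n|J|\le C\ell^2nP .
\]
The entries of $w_p$ are nondecreasing and lie in $[0,1]$. Abel summation therefore gives $|\sum_{j<p}w_{p,j}H_{ji}|\le H_i^*$, and so
\begin{align*}
\max_p|\xi_p'w_p|&\le\sum_id_iH_i^*=O_\pr(\ell^2\sqrt{nP}),\\
\max_p\|(G_p-I)w_p\|&\le\frac1n\Big(\sum_i(H_i^*)^2\Big)^{1/2}=O_\pr(\ell P/\sqrt n).
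\end{align*}

Now write $\xi_p'G_p^{-1}w_p=\xi_p'w_p-\xi_p'G_p^{-1}(G_p-I)w_p$. Together with (\ref{xi}) and (\ref{zeta}), this gives, uniformly in $p$,
\begin{align*}
n^{-1}\xi_p'G_p^{-1}\zeta_p&=O_\pr(\ell^2\sqrt{nP}+\ell^3P^{3/2}),\\
n^{-1}\zeta_p'G_p^{-1}\zeta_p&=O_\pr(nP+\ell^4P^2),\\
n^{-1}\xi_p'G_p^{-1}\xi_p&=O_\pr(\ell^2P).
\end{align*}
By Assumption 3, these are $o_\pr(n)$, $o_\pr(n^2)$ and $o_\pr(n)$ respectively. $\square$

\textbf{Proof of Theorem \ref{main}(i)}

Lemma \ref{sums} gives $[S^*]^2=o_\pr(n)$. By (\ref{parts}) and Lemma \ref{red}, with probability tending to one, $\mathcal N_p\le-n/4$ and $\mathcal Q_p\le3n$ for all $p\le P$. On this event $\mathcal D_p>0$ and, for large $n$, $s_p\le2$. Since $\mathcal D_p\le S_-'S_-\le n[S^*]^2$, formula (\ref{ratio}) yields
\[
\max_{p\le P}\tau_{n,p}\le-\frac{\sqrt n}{8[S^*]} .
\]
The claim follows from Lemma \ref{sums} and Markov's inequality. $\square$

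\textbf{Proof of Theorem \ref{main}(ii)}

Take $p=P$. Let $\mathcal S_n$ be the polygonal process with $\mathcal S_n(t/n)=S_t/\sqrt n$. It lies in the space $C_0$ of continuous functions on $[0,1]$ that vanish at $0$. As $e$ has spectral density at most $121$, we have $\ex(S_t-S_s)^4\le C(t-s)^2$. So $(\mathcal S_n)$ is tight. Every subsequence thus has a further subsequence along which $\mathcal S_n\Rightarrow\mathcal S$ and $\sigma_P\to\sigma\in[1,\sqrt2]$.

The limit $\mathcal S$ is centered Gaussian. Indeed, $S_t=\sum_sc_s\epsilon_s$ with $\sum c_s^2\le Cn$ and $\sum(c_s-c_{s-1})^2\le4\sigma_P^2$. Hence $\max c_s^2\le\sum|c_s^2-c_{s-1}^2|\le C\sqrt n=o(n)$, and Lindeberg's theorem applies to the finite-dimensional distributions.

We next show that $\mathcal S$ has full support in $C_0$. Let
\[
v_n(y)=|\Psi_PB|^2(e^{iy/n}).
\]
Since $\Psi_P$ has nonnegative coefficients and $P=o(n)$,
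\begin{equation}\label{flat}
\Psi_P(e^{iy/n})/\Psi_P(1)\to1\qquad\text{for each fixed }y .
\end{equation}
Proposition \ref{pred} with $p=n$ gives $|B(e^{iy/n})|\ge\bar u_n/(2\sqrt3)$ for $\pi\le|y|\le\pi n$. Also $\Psi_P(1)\ge1/(9\bar u_P)$. As $\liminf\vartheta_n>0$, there is $c_0>0$ such that $\liminf v_n(y)\ge c_0$ for all $|y|\ge\pi$.

A nonzero continuous linear functional on $C_0$ has the form $x\mapsto\int h\,dx$, where $h$ has bounded variation and is not almost everywhere zero. Let $h_{n,t}$ be the integral of $h$ over $[(t-1)/n,t/n]$. Then
\[
\mathrm{Var}\Big(\int h\,d\mathcal S_n\Big)=\frac1{2\pi}\int_{|y|\le\pi n}\Big|\sum_{t=1}^nh_{n,t}e^{ity/n}\Big|^2v_n(y)\,dy .
\]
These variances converge to that of $\int h\,d\mathcal S$, because the fourth moments are bounded. By Fatou's lemma, the limit is at least $(c_0/2\pi)\int_{|y|\ge\pi}|\hat h|^2$. This is positive, since the Fourier transform $\hat h$ is a nonzero entire function. The support of a centered Gaussian measure is a closed linear subspace, so here it is all of $C_0$. Moreover $\tilde{\mathcal S}\ne0$ almost surely, since $\mathcal S(1)-2\mathcal S(1/2)$ is a nondegenerate normal variable.

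Lemma \ref{red}, summation by parts and the continuous mapping theorem now give, jointly,
\[
\mathcal N_P/n\Rightarrow\tfrac12\big(\tilde{\mathcal S}(1)^2-\tilde{\mathcal S}(0)^2-\sigma^2\big),\qquad\mathcal D_P/n^2\Rightarrow\int_0^1\tilde{\mathcal S}^2 .
\]
In particular $\mathcal N_P^2/\mathcal D_P=O_\pr(1)$, so $s_P\to\sigma$ in probability. Therefore
\begin{equation}\label{limit}
\tau_{n,P}\Rightarrow F_\sigma(\mathcal S).
\end{equation}
For every $c$, the set $\{x:\tilde x\ne0,\ F_\sigma(x)>c\}$ is open. It is nonempty, because it contains all large positive multiples of any $x$ with $\tilde x(1)^2>\tilde x(0)^2$. Hence $\pr(F_\sigma(\mathcal S)>c)>0$. Since the initial subsequence was arbitrary, both assertions of (ii) follow. $\square$

\textbf{Proof of Theorem \ref{main}(iii)}

Since $P\to\infty$, Proposition \ref{pred}(a) gives $\sigma=1$ in (\ref{limit}). It suffices to show that $v_n(y)\to1$ for each $y\ne0$. Dominated convergence then gives $\mathrm{Var}(\mathcal S(t)-\mathcal S(s))=|t-s|$, so that $\mathcal S$ is a standard Brownian motion.

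Put $\theta=\bar u_P$ and $m=\lfloor n/2\rfloor$. For large $n$,
\[
(n+1)\bar u_n\le(m+1)\theta+(n-m)u_m,\qquad u_m\le u_{P+1}\le u_P\le\theta .
\]
As $\bar u_n\sim\theta$, the numbers $u_m$, $u_{P+1}$ and $u_P$ are all equivalent to $\theta$.

Apply (\ref{split}) at the index $P$, with $z=e^{iy/n}$. The first term is $O((P+1)\theta/n)=o(\theta)$, and the second is equivalent to $\theta$. In the third, the indices $k\le m$ contribute at most $u_{P+1}-u_m=o(\theta)$. The sequence $-b_k$, $k\ge1$, decreases to zero, so the remaining indices contribute at most
\[
\frac{2|b_{m+1}|}{|1-z|}\le\frac{2(u_{P+1}-u_m)}{(m-P-1)|1-z|}=o(\theta).
\]
Thus $B(e^{iy/n})\sim\theta$. In view of (\ref{flat}), it remains to prove that $\theta\Psi_P(1)\to1$.

The upper bound follows from $\Psi_P(1)u_P\le1$. For the lower bound, fix $K>1$ and let $x=1-K/(P+1)$. By (\ref{h2}) and the Cauchy--Schwarz inequality, $|\Psi_P(x)B(x)-1|\le K^{-1/2}$. On the other hand,
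\[
0<B(x)\le(1-x)\sum_{k\le P}(u_k-u_{P+1})+u_{P+1}=K(\theta-u_{P+1})+u_{P+1}\sim\theta .
\]
Since $\Psi_P(1)\ge\Psi_P(x)$, we get $\liminf\theta\Psi_P(1)\ge1-K^{-1/2}$. Letting $K\to\infty$ ends the proof. $\square$

\subsection*{Appendix C}

\textbf{Proof of Theorem \ref{threshold}}

(i) For every fixed $m$, the Cauchy--Schwarz inequality gives
\[
\sum_{k\le n}u_k\le m+\sqrt{n+1}\,\Big(\sum_{k\ge m}u_k^2\Big)^{1/2}.
\]
So $\sum u_k^2<\infty$ implies $\bar u_n=o(n^{-1/2})$. Then $\vartheta_n\le(P_n+1)\bar u_n\to0$, and Theorem \ref{main}(i) applies.

(ii) For integers $n_1<n_2<\cdots$ put
\[
R_k=\Big(\frac{P_{n_k}}{\sqrt{n_k}}\Big)^{1/2},\qquad\theta_k=\frac1{R_k\sqrt{n_k}},\qquad\delta_k=\frac1{R_kn_k}.
\]
Since $P_n/\sqrt n$ is unbounded, we can choose the $n_k$ inductively so that
\[
R_k\ge4^k\Big(1+\sum_{i<k}\sqrt{n_i}\Big),\qquad\theta_k\le4^{-k}\theta_{k-1}\quad(k\ge2).
\]
Then $\sum\theta_k<1$. Let $\mu$ put mass $\theta_k$ at $1-\delta_k$ for each $k\ge1$, and the remaining mass at $0$.

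The aggregate is stationary, because
\[
\Big(\sum_ju_j^2\Big)^{1/2}\le1+\sum_k\theta_k\delta_k^{-1/2}=1+\sum_kR_k^{-1/2}<\infty .
\]
It has long memory, because $\sum_ju_j\ge\theta_k/\delta_k=\sqrt{n_k}$ for every $k$.

Now let $n=n_k$. Since $n_k\delta_k\to0$, we have $\bar u_n\ge\theta_k(1-\delta_k)^n\sim\theta_k$. Since $P_n\theta_k=R_k$, we also have
\[
\bar u_{P_n}\le\frac{1+\sum_{i<k}\sqrt{n_i}}{P_n}+\theta_k+\sum_{i>k}\theta_i\le(1+2\cdot4^{-k})\,\theta_k .
\]
Thus $\vartheta_{n_k}\to1$, and Theorem \ref{main}(iii) applies along $(n_k)$.

For the last assertion of the theorem, sufficiency is (i). If $P_n/\sqrt n$ is unbounded, apply (ii) to $P_n'=\min(P_n,\lfloor n^{3/5}\rfloor)$ and note that $\max_{p\le P_n}\tau_{n,p}\ge\tau_{n,P'_n}$. $\square$

\section*{References}
\small

Candelpergher, B., M. Miniconi and F. Pelgrin (2015). Long-memory process and aggregation of AR(1) stochastic processes: A new characterization. arXiv:1506.07446.

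Chang, Y. and J. Y. Park (2002). On the asymptotics of ADF tests for unit roots. \emph{Econometric Reviews} 21.

Dickey, D. A. and W. A. Fuller (1979). Distribution of the estimators for autoregressive time series with a unit root. \emph{Journal of the American Statistical Association} 74.

Faust, J. (1996). Near observational equivalence and theoretical size problems with unit root tests. \emph{Econometric Theory} 12.

Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. \emph{Journal of Econometrics} 14.

Hassler, U. and J. Wolters (1994). On the power of unit root tests against fractional alternatives. \emph{Economics Letters} 45.

Inoue, A. (2008). AR and MA representation of partial autocorrelation functions, with applications. \emph{Probability Theory and Related Fields} 140.

Khrushchev, S. (2001). Schur's algorithm, orthogonal polynomials, and convergence of Wall's continued fractions in $L^2(\mathbb T)$. \emph{Journal of Approximation Theory} 108.

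Kr\"amer, W. (1998). Fractional integration and the augmented Dickey--Fuller test. \emph{Economics Letters} 61.

Lewbel, A. (1994). Aggregation and simple dynamics. \emph{American Economic Review} 84.

Liu, J.-G. and R. L. Pego (2016). On generating functions of Hausdorff moment sequences. \emph{Transactions of the American Mathematical Society} 368.

Nabeya, S. and P. Perron (1994). Local asymptotic distributions related to the AR(1) model with dependent errors. \emph{Journal of Econometrics} 62.

Pantula, S. G. (1991). Asymptotic distributions of unit-root tests when the process is nearly stationary. \emph{Journal of Business and Economic Statistics} 9.

Paparoditis, E. and D. N. Politis (2018). The asymptotic size and power of the augmented Dickey--Fuller test for a unit root. \emph{Econometric Reviews} 37.

Said, S. E. and D. A. Dickey (1984). Testing for unit roots in autoregressive-moving average models of unknown order. \emph{Biometrika} 71.

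Schwert, G. W. (1989). Tests for unit roots: A Monte Carlo investigation. \emph{Journal of Business and Economic Statistics} 7.

Simon, B. (2005). \emph{Orthogonal Polynomials on the Unit Circle}. American Mathematical Society.

Sowell, F. (1990). The fractional unit root distribution. \emph{Econometrica} 58.

Wardak, A. and S. Karmakar (2026). A characterization of the $M$-tests under nearly integrated nearly white noise. arXiv:2609.30504.

Zaffaroni, P. (2004). Contemporaneous aggregation of linear dynamic models in large economies. \emph{Journal of Econometrics} 120.

\end{document}
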